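# AN EXPONENTIAL COMPLEXITY GAP FOR VARIABLE ORDERING STRUCTURES WITH A COMMON SOLID SUBCONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many evaluations are needed to find an $\varepsilon$-stationary point of a smooth nonconvex vector function on a compact convex set under a variable ordering structure. The ordering cones in $\mathbb R^m$ are assumed to be pointed, to vary in a locally Lipschitz way and to contain a common cone with nonempty interior. We prove that polynomially many evaluations suffice if and only if the structure has a monotone scalarizing functional, or equivalently, has no closed descent curve. If one such curve exists, then for suitable fixed smoothness bounds and small $\varepsilon$, every randomized algorithm needs $\exp(c\,\varepsilon^{-2}/\log(1/\varepsilon))$ evaluations on some feasible set of dimension at most $\varepsilon^{-4}$ and diameter at most $1/\varepsilon$. An example with three criteria shows that this general bound is optimal up to the logarithm. A second example shows that the common subcone cannot be replaced by a common interior direction.

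*2020 Mathematics Subject Classification.* 90C29, 90C26, 90C60.

*Key words and phrases.* Vector optimization, variable ordering structure, scalarization, oracle complexity.

## 1. Introduction

Let $C\subset\mathbb R^n$ be compact and convex and let $F:C\to\mathbb R^m$ be smooth. Classical vector optimization compares the values of $F$ by means of one closed, convex and pointed cone. Such a cone always has monotone scalarizing functionals. They turn the vector problem into a scalar one, and they measure the progress of descent methods, which reach an $\varepsilon$-stationary point after $O(\varepsilon^{-2})$ steps, compare [10].

A variable ordering structure assigns a cone $K(y)$ to each outcome $y$, and $y'$ is better than $y$ if $y-y'\in K(y)\setminus\{0\}$. It describes trade-offs that change with the outcome, as in the local consumer theory of John [15]. We refer to [8] for theory and applications, to [7] for nonlinear scalarization and to [1, 2] for descent and Newton methods.

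Bouza and Tammer [5] proposed a scalarizing functional and two descent algorithms for this model. Their convergence theorems [5, Theorems 4.4 and 5.6] require all cones $K(y)$ to lie in one closed, convex and pointed cone. In that case a single linear functional is monotone for the whole structure. Without such a hypothesis a process of successive improvements may cycle, as is known in consumer theory [16]. However, weakly stationary points still exist, and an algorithm is not obliged to move by improvements. So it is natural to ask for which structures these points can be computed efficiently by any method at all.

We answer this question for locally Lipschitz structures of pointed cones that *contain* a common cone with nonempty interior. This is the setting of the scalarization in [7], and the containment holds whenever the structure respects the Pareto order. Call $K$ cyclic if there is a closed curve along which the outcome strictly improves at every moment. For objectives with fixed bounds on $F$, $F'$ and the Lipschitz constant of $F'$, we obtain the following.

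- If $K$ is not cyclic, it has a monotone scalarizing functional, and a descent method needs $O(\varepsilon^{-2m})$ evaluations. This part is elementary.
- If $K$ is cyclic and the fixed bounds are large enough, every randomized algorithm needs $\exp(c\,\varepsilon^{-2}/\log(1/\varepsilon))$ evaluations, for small $\varepsilon$, on some feasible set of dimension at most $\varepsilon^{-4}$ and diameter at most $1/\varepsilon$. This is the main result, Theorem 4.8.
- There is a cyclic structure on $\mathbb R^3$ for which $\exp(O(\varepsilon^{-2}))$ evaluations suffice on all feasible sets of diameter at most $1/\varepsilon$, in every dimension.

Within this class, therefore, scalarization is necessary for tractability, and the least possible cost of a cycle is $\exp(\varepsilon^{-2+o(1)})$.

The closest lower bounds known to us concern Brouwer fixed points [14] and stationary points of min-max problems [4]. In those problems the adversary chooses a non-gradient vector field in a space of growing dimension. Here the ordering structure is prescribed, is known to the algorithm and lives in a space of fixed dimension. It is also locally scalarizable, so that only a global cycle is available for the construction.

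We use several earlier ideas. The functional in Section 3 is the volume function of Geroch [11]; see [3] for smooth Lyapunov functions of cone fields. Random vectors that can only be discovered one at a time are a standard tool for lower bounds, see [6, 17]. A chain of squared residuals with an exponentially long valley appears in Nesterov's Chebyshev–Rosenbrock function, see [13]. Our main task is to build such a valley which allows no shortcuts and has no approximately stationary points around it.

Section 2 fixes the solution concepts and the model of computation. Section 3 treats acyclic structures. The lower bound is proved in Section 4, and Section 5 gives algorithms for two cyclic structures which show its limits.

We close with some notation. All norms are Euclidean or the induced operator norms, $B(x,r)$ is an open ball and $s_+:=\max\{s,0\}$. The derivative of $f$ in the direction $v$, at the point under discussion, is written $df(v)$. We say that the second derivatives of a $C^1$ map are bounded by $M$ if its derivative is locally $M$-Lipschitz.

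## 2. Solution concepts and complexity

Unless stated otherwise, $K:\mathbb R^m\rightrightarrows\mathbb R^m$ satisfies the following hypotheses.

**(H1)** Every $K(y)$ is a closed, convex and pointed cone.

**(H2)** The cone $\bigcap_{y}K(y)$ has an interior point $e$.

**(H3)** The functional $\xi(y,z):=\min\{t\in\mathbb R: z\in te-K(y)\}$ is locally Lipschitz on $\mathbb R^m\times\mathbb R^m$.

The functional $\xi$ comes from [7, 12]. It is finite and sublinear in $z$, and

$$\xi(y,z+te)=\xi(y,z)+t,\qquad \xi(y,z)<0\iff z\in-\operatorname{int}K(y). \tag{2.1}$$

By (H2), some ball $B(e,r_0)$ lies in all the cones. Hence

$$\xi(y,z)\le \|z\|/r_0\quad\text{for all } y,z. \tag{2.2}$$

For instance, take finitely many locally Lipschitz weight vectors $l_i(y)$ in the unit simplex which span $\mathbb R^m$. Then $K(y)=\{z:\langle l_i(y),z\rangle\ge0\text{ for all }i\}$ satisfies (H1)–(H3), with $e=(1,\dots,1)$ and $\xi(y,z)=\max_i\langle l_i(y),z\rangle$.

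Let $C\subset\mathbb R^n$ be nonempty, compact and convex, and let $L\ge1$. We denote by $\mathcal F(C,L)$ the class of $C^1$ maps $F$ with values in $\mathbb R^m$ such that, on $C$, we have $\|F\|\le L$, $\|F'\|\le L$, and $F'$ is $L$-Lipschitz. A vector $v$ is **admissible** at $x\in C$ if $x+v\in C$ and $\|v\|\le1$. Throughout, $0<\varepsilon\le1$.

**Definition 2.1.** A point $x\in C$ is **$\varepsilon$-stationary** if

$$\Delta(x):=-\min\{\xi(F(x),F'(x)v): v\text{ admissible at }x\}\le\varepsilon .$$

By (2.1), $\Delta(x)=0$ means that $x$ is weakly stationary in the sense of [5, Definition 5.1]. Such a point always exists. Indeed, $\xi(F(x),F'(x)(x'-x))$ is continuous, convex in $x'$ and zero for $x'=x$. By Fan's minimax inequality [9], there is an $x\in C$ for which it is nonnegative for all $x'\in C$.

**Definition 2.2.** An algorithm knows $K,C,L,\varepsilon$ and obtains information on $F$ only by evaluating $(F(x),F'(x))$ at points $x\in C$ of its choice. The **complexity** $Q_K(C,L,\varepsilon)$ is the least number of evaluations with which a randomized algorithm returns an $\varepsilon$-stationary point with probability at least $1/2$, for every $F\in\mathcal F(C,L)$.

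**Definition 2.3.** A **descent curve** is a piecewise $C^1$ curve $\gamma:[a,b]\to\mathbb R^m$, $a<b$, such that $\xi(\gamma,\gamma')<0$ everywhere, one-sided derivatives included. We write $y'\prec y$ if a descent curve leads from $y$ to $y'$. The structure is **cyclic** if $y\prec y$ for some $y$, and **acyclic** otherwise. A **monotone scalarizing functional** is a lower semicontinuous $\Psi:\mathbb R^m\to\mathbb R$ such that $y'\prec y$ implies $\Psi(y')<\Psi(y)$.

For such a functional, $\Psi\circ F$ attains its minimum on $C$, and every minimizer is weakly stationary.

**Remark 2.4.** By (H1), some linear functional is positive on the unit vectors of $K(y)$. By (H3), it remains positive on those of the nearby cones. So every structure is acyclic in a neighborhood of each point.

## 3. Scalarization and descent for acyclic structures

We begin by identifying the structures that can be scalarized.

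**Proposition 3.1.** *$K$ has a monotone scalarizing functional if and only if it is acyclic.*

*Proof.* Necessity is clear. Assume that $K$ is acyclic. The relation $\prec$ is transitive. It is also open, because a descent curve remains one when a small affine function is added. Put

$$\Psi(y):=\int_{\{z:\,z\prec y\}}\exp(-\|z\|^2)\,dz .$$

Openness and Fatou's lemma show that $\Psi$ is lower semicontinuous. If $y'\prec y$, the open set $\{z:y'\prec z\prec y\}$ is nonempty. By acyclicity it does not meet $\{z:z\prec y'\}$. Therefore

$$\Psi(y)-\Psi(y')\ge\int_{\{z:\,y'\prec z\prec y\}}\exp(-\|z\|^2)\,dz>0. \tag{3.1}$$

□

Let $L_\xi\ge1$ be a Lipschitz constant of $\xi$ on $\{\|y\|,\|z\|\le L+1\}$, and put $\tau:=\varepsilon/(4LL_\xi)$.

**Algorithm 1**

**Initial Step.** Choose $x^0\in C$ and set $i=0$.

**Iterative Step.**

- Compute an admissible $v^i$ attaining the minimum which defines $\Delta(x^i)$.
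- If $\Delta(x^i)\le\varepsilon$, stop. Otherwise set $x^{i+1}:=x^i+\tau v^i$ and increase $i$ by one.

Whenever a step is made, the choice of $\tau$ guarantees that $y(t):=F(x^i+tv^i)$ satisfies

$$\xi(y(t),y'(t))\le-\varepsilon/2\qquad(0\le t\le\tau). \tag{3.2}$$

**Proposition 3.2.** *If $K$ is acyclic and $F\in\mathcal F(C,L)$, then Algorithm 1 stops after $O(\varepsilon^{-2m})$ steps. The constant depends only on $K$, $e$ and $L$.*

*Proof.* Put $r:=\varepsilon\tau/(7L_\xi)$. For $\|z\|<r$, the curve $y(t)+(1-|2t/\tau-1|)z$ is still a descent curve, by (3.2). So all points of $B(y(\tau/2),r)$ lie between $F(x^{i+1})$ and $F(x^i)$ with respect to $\prec$. By (3.1), each step lowers the bounded functional $\Psi\circ F$ by at least a constant multiple of $r^m$. □

## 4. A lower bound for cyclic structures

We will construct a scalar function $f$ with an exponentially long valley and a function $g$ which increases along the valley. There, the objective will be $\gamma(g)$, where $\gamma$ is a closed descent curve. It can thus improve for a very long time while remaining bounded.

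The valley consists of the records of a binary search with $k$ steps, and $f$ penalizes errors in these records. A time variable $t$ switches the steps on one after another. Advancing $t$ is rewarded, but the penalty for an error grows with its age. Small errors can be repaired directly, and large errors make it profitable to turn the time back. This is why no stationary points arise outside the valley.

In Subsections 4.1–4.3, $k$ is a large integer, $N:=2^k$, and the symbols $O(\cdot)$, $\lesssim$, $\gtrsim$ refer to absolute constants. We fix a smooth $\varphi:\mathbb R\to[0,1]$ with $\varphi=0$ on $(-\infty,0]$, $\varphi=1$ on $[1,\infty)$ and $\varphi'>0$ on $(0,1)$. The absolute constant $R\ge200$ is chosen in Lemma 4.3, and $d:=\lceil80R^2k\rceil$.

Unit vectors are called **almost orthogonal** if their mutual scalar products have modulus at most $1/100$. For $p$ uniformly distributed on $\{\pm d^{-1/2}\}^d$ and $s>0$, Hoeffding's inequality gives

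$$\Pr(\langle p,u\rangle\ge s)\le\exp\big(-ds^2/(2\|u\|^2)\big). \tag{4.1}$$

In particular, $N+1$ independent vectors of this kind are almost orthogonal with probability at least $7/8$.

### 4.1. A smooth binary search

First we store the numbers in $[0,N]$ in a bounded set.

**Lemma 4.1.** *There are an open set $\mathcal O\subset B(0,3)\subset\mathbb R^{d+2}$ and smooth maps $\Gamma:\mathbb R\to B(0,2)$, $\sigma:\mathcal O\to\mathbb R$ and $\chi:\mathbb R^{d+2}\to[0,1]$, with first and second derivatives $O(1)$, such that*

(i) *$\chi$ has compact support in $\mathcal O$ and equals $1$ within distance $1/40$ of $\Gamma([0,N])$;*

(ii) *$\sigma(\Gamma(s))=s$ for $s\in[0,N]$.*

*Proof.* Take almost orthogonal $c_0,\dots,c_N\in\mathbb R^d$ and define

$$\Gamma(s):=\Big(\sum_{a=0}^N\big(\varphi(s-a+1)-\varphi(s-a)\big)c_a,\ \cos\frac s{10},\ \sin\frac s{10}\Big).$$

Let $s,s'\in[0,N]$ and $|s-s'|\ge2$. Some $c_a$ has weight at least $1/2$ in $\Gamma(s)$ and weight $0$ in $\Gamma(s')$. Taking the scalar product with it gives $\|\Gamma(s)-\Gamma(s')\|>1/4$.

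Let $\mathcal O$ be the union of the balls $B(\Gamma(s),1/8)$, $s\in[0,N]$. On such a ball, take the branch of the polar angle of the last two coordinates which is closest to $s/10$, and let $\sigma$ be ten times this angle. Intersecting balls have $|s-s'|<2$, so the definitions agree.

Finally, take a grid $S\subset[0,N]$ of constant mesh such that $\Gamma(S)$ is $1/40$-dense in $\Gamma([0,N])$. Put $\chi(w):=1-\prod_{s\in S}\varphi(400\|w-\Gamma(s)\|^2-1)$. Near any point only $O(1)$ factors differ from $1$, which gives the bounds on the derivatives. □

The instance depends on unit vectors $p_1,\dots,p_{N-1}\in\mathbb R^d$, called **keys**. Each index has a unique representation $i=(2a+1)2^{k-j}$ with $1\le j\le k$ and $0\le a<2^{j-1}$. We put

$$j(i):=j,\qquad b_{j,a}(u):=\varphi(\langle p_i,u\rangle-1),$$

and $b_{j,a}:=0$ for all other integers $a$. Step $j$ of the search passes from $a$ to $2a+1$ if its input $u$ contains the key $p_i$, and to $2a$ otherwise.

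To interpolate this rule, let $c_\varphi:=\min\{\varphi'(s):0.01\le\varphi(s)\le0.99\}$ and $h:=\min\{1/10,c_\varphi/8\}$. The functions

$$\alpha_a(s):=\varphi\Big(\frac{s-a+1/2}{h}\Big)-\varphi\Big(\frac{s-a-1/2}{h}\Big),\qquad a\in\mathbb Z,$$

form a partition of unity. Outside the set $W:=\mathbb Z+[1/2,1/2+h]$, one of them is locally equal to $1$. Define

$$G_j(s,u):=\sum_a\alpha_a(s)\,\big(2a+b_{j,a}(u)\big).$$

**Lemma 4.2.** (i) *The first and second derivatives of $G_j$ are $O(1)$. We have $\partial_sG_j\ge0$, with equality for $s\notin W$. The gradient $\nabla_uG_j$ is a nonnegative combination of at most two keys, each satisfying $1\le\langle p_i,u\rangle\le2$.*

(ii) *If $\operatorname{dist}(G_j(s,u),\mathbb Z)\ge1/4$, then $\partial_sG_j\ge8$, or one of the coefficients of this combination is at least $c_\varphi/2$.*

*Proof.* At most two consecutive weights $\alpha_a(s)$ are nonzero, and consecutive numbers $2a+b_{j,a}(u)$ increase by an amount in $[1,3]$. This gives (i).

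If all weights are below $0.99$, then $\partial_sG_j\ge c_\varphi/h\ge8$. If $\alpha_a(s)\ge0.99$, then $|G_j-2a-b_{j,a}|\le0.03$. The assumption of (ii) then gives $0.2\le b_{j,a}\le0.8$, and the corresponding coefficient is at least $0.99c_\varphi$. □

We will also need an elementary inequality. Suppose that the keys are almost orthogonal, that at most four numbers $\zeta_i$ are nonzero, and that $\zeta_i\langle p_i,u\rangle\le4|\zeta_i|$ for all $i$. Let $\nu\ge0$, with $\nu=0$ unless $\|u\|\ge100$. Then

$$\Big\|\sum_i\zeta_ip_i-\nu\frac{u}{\|u\|}\Big\|^2\ge0.97\|\zeta\|^2+\nu^2-0.16\,\nu\|\zeta\|\ge\tfrac12\big(\|\zeta\|^2+\nu^2\big). \tag{4.2}$$

The term containing $u/\|u\|$ is understood to be zero when $\nu=0$.

### 4.2. The penalty function

The variables are $t\in\mathbb R$ and $X=(X_1,\dots,X_k)$, where $X_j\in\mathbb R^{d+2}\times\mathbb R^d$. Each block is read on a scale which grows with its age:

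$$\rho_j(t)^2:=1+(t-j+1)\varphi(t-j+1),\qquad z_j=(w_j,u_j):=X_j/\rho_j(t).$$

Thus $\rho_j=1$ for $t\le j-1$, and $\rho_j^2=t-j+2$ for $t\ge j$. With $\ell:=\sqrt{\log k}$ we have

$$\rho_j\le\rho_{j-1}\le2\rho_j,\qquad \sum_{j:\,t\ge j-1}\rho_j^{-2}\lesssim\ell^2 . \tag{4.3}$$

The vector $u_j$ is the input of step $j$, and $w_j$ records its result. The correct records are $T_1:=\Gamma(G_1(0,u_1))$ and

$$T_j:=\chi(w_{j-1})\,\varphi(103-\|u_{j-1}\|)\,\Gamma\big(G_j(\sigma(w_{j-1}),u_j)\big)\qquad(j\ge2),$$

where $T_j:=0$ if $w_{j-1}\notin\mathcal O$. Define

$$E_j^0:=\|w_j-\varphi(t-j)T_j\|^2+(\|u_j\|-100)_+^2,$$

$$E_j:=E_j^0+\varphi(\|z_j\|/R-1)\big(\|z_j\|^2-E_j^0\big),\qquad q(t,X):=\sum_{j=1}^k\rho_j^2E_j .$$

**Lemma 4.3.** *For a sufficiently large absolute constant $R$, the following hold.*

(i) *$\|\nabla_{z_j}E_j\|^2\gtrsim E_j$ everywhere. If $\|z_j\|\ge R$, both $E_j$ and $E_j^0$ lie between $\frac12\|z_j\|^2$ and $2\|z_j\|^2$.*

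(ii) *As a function of $(\ell t,X)$, $q$ has second derivatives $O(1)$, and $\|\nabla q\|^2\lesssim q$.*

*Proof.* (i) Let $\|z_j\|\le R$. Then $\nabla_{w_j}E_j=2(w_j-\varphi(t-j)T_j)$, and $\nabla_{u_j}E_j$ differs from $2(\|u_j\|-100)_+u_j/\|u_j\|$ by $O(\|\nabla_{w_j}E_j\|)$. This proves the inequality there.

By Lemma 4.2(i), the derivative of $T_j$ with respect to $u_j$ in the direction $u_j$ is $O(1)$. Hence, with constants independent of $R$,

$$E_j^0,\,E_j=\|z_j\|^2+O(1+\|z_j\|),\qquad\langle\nabla_{z_j}E_j,z_j\rangle=2\|z_j\|^2+O(1+\|z_j\|).$$

For large $R$ this proves the assertions on $\{\|z_j\|\ge R\}$.

(ii) Write $\rho_j^2E_j=\|X_j\|^2+\rho_j^2H_j(t,z_{j-1},z_j)$. The function $H_j$ and its first and second derivatives are $O(1)$. It vanishes for $\|z_j\|\ge2R$ and does not depend on $z_{j-1}$ for $\|z_{j-1}\|\ge R$. It depends explicitly on $t$ only for $t\in[j,j+1]$, where $\rho_j^2\le3$.

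At fixed $X$, the first two $t$-derivatives of $z_j$ are $O(\rho_j^{-2}\|z_j\|)$ and $O(\rho_j^{-4}\|z_j\|)$. By the chain rule, the second derivatives of $\rho_j^2H_j$ of the types $XX$, $tX$ and $tt$ are

$$O(1),\qquad O(\rho_j^{-1}),\qquad O(\rho_j^{-2}),$$

respectively. The last two vanish for $t<j-1$. Each block $X_j$ occurs in at most two summands. So, by (4.3), the corresponding derivatives of $q$ are $O(1)$, $O(\ell)$ and $O(\ell^2)$, as claimed. The gradient bound holds for every nonnegative function on the whole space with second derivatives $O(1)$. □

If $t<j+1$ or $\|z_j\|>2R$, then $E_{j+1}$ does not depend on $z_j$ locally. In these cases Lemma 4.3(i) gives

$$\rho_j^2E_j\lesssim\|\nabla_{X_j}q\|^2. \tag{4.4}$$

Let $\delta\in(0,1/4]$ be a small absolute constant. Call $(t,X)$ **consistent** if $E_j<4\delta$ for all $j$. At such a point $\|z_j\|<R$ and $\|u_j\|<101$. Put $s_0:=0$, $s_j:=\sigma(w_j)$ and $r_j:=G_j(s_{j-1},u_j)$. If $\delta$ is small enough, Lemma 4.1 and induction on $j$ show the following for all $j$ with $t\ge j+1$: we have $T_j=\Gamma(r_j)$ with $0\le r_j\le2^j-1$, we have $\chi=1$ near $w_j$, and

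$$|s_j-r_j|\le0.01,\qquad\kappa_j:=\langle\nabla\sigma(w_j),\Gamma'(r_j)\rangle\ge1/2. \tag{4.5}$$

We fix such a $\delta$. Introduce $D_j:=\partial_sG_j(s_{j-1},u_j)$ and

$$\lambda_j:=2\rho_j^2\big(w_j-\varphi(t-j)T_j\big),\quad \mu_j:=\varphi(t-j)\langle\lambda_j,\Gamma'(r_j)\rangle,\quad\nu_j:=2\rho_j^2(\|u_j\|-100)_+,$$

with $D_{k+1}=\mu_{k+1}=0$. At a consistent point, for $t\ge j+1$,

$$\nabla_{w_j}q=\lambda_j-D_{j+1}\mu_{j+1}\nabla\sigma(w_j),\qquad\nabla_{u_j}q=\nu_j\frac{u_j}{\|u_j\|}-\mu_j\nabla_uG_j . \tag{4.6}$$

The next lemma says that small errors can be repaired. As in shadowing arguments for hyperbolic dynamics, an error is either ignored by the following step or can be corrected at an earlier place at little cost.

**Lemma 4.4.** *If the keys are almost orthogonal, then $\|\nabla_Xq\|^2\gtrsim q$ at every consistent point.*

*Proof.* By (4.4), it suffices to estimate the summands with $t\ge j+1$. Put $\theta_j:=\|\nabla_{z_j}q\|=\rho_j\|\nabla_{X_j}q\|$. Multiplying the first equation of (4.6) by $\Gamma'(r_j)$ yields

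$$\mu_j=\kappa_jD_{j+1}\mu_{j+1}+O(\theta_j). \tag{4.7}$$

Substituting back gives $\|\lambda_j\|\lesssim|\mu_j|+\theta_j$. By (4.2), both $\nu_j$ and the coefficients of the keys in $\mu_j\nabla_uG_j$ are $O(\theta_j)$. It remains to bound $\mu_j$.

*Case 1: $s_j\notin W$.* Then $D_{j+1}=0$, and (4.7) gives $\mu_j=O(\theta_j)$.

*Case 2: $s_j\in W$.* By (4.5), Lemma 4.2(ii) applies to $r_j$. If a key has coefficient at least $c_\varphi/2$, then again $\mu_j=O(\theta_j)$. Otherwise $D_j\ge8$. Then $j\ge2$, and (4.7) for $j-1$ gives $|\mu_j|\le\frac14|\mu_{j-1}|+O(\theta_{j-1})$.

In all cases, by (4.3),

$$\frac{|\mu_j|}{\rho_j}\le\frac12\,\frac{|\mu_{j-1}|}{\rho_{j-1}}+O\big(\|\nabla_{X_j}q\|+\|\nabla_{X_{j-1}}q\|\big),$$

where terms with index $0$ are omitted. Taking Euclidean norms over $j$, we obtain $\sum_j\mu_j^2/\rho_j^2\lesssim\|\nabla_Xq\|^2$. Since $\rho_j^2E_j=(\|\lambda_j\|^2+\nu_j^2)/(4\rho_j^2)$, the lemma follows. □

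At consistent points with $t>2k$ we measure progress by

$$P(z):=\sum_{j=1}^k\sigma(w_j)+\sum_a\alpha_a(\sigma(w_k))\big(a+\pi_a(z)\big),$$

where

$$\pi_a(z):=\varphi\Big(\frac{\langle p_{a+1},u_{j(a+1)}\rangle+196}{200}\Big)\qquad(0\le a\le N-2),$$

and $\pi_a:=0$ for other $a$. If the search has the result $a$, the term $\pi_a$ reveals the next key. As a function of $z$, $P$ has gradient $O(\sqrt k)$ and second derivatives $O(1)$.

**Lemma 4.5.** *Let the keys be almost orthogonal. At a consistent point with $t>2k$ and $\langle p_{N-1},u_k\rangle<1$, we have*

$$\max_j\|\nabla_{z_j}(\Lambda P-q)\|\gtrsim\Lambda\quad\text{for every }\Lambda>0 .$$

*Proof.* Suppose that the maximum is at most $c\Lambda$, where $c$ is a small absolute constant. Since $a+\pi_a$ is nondecreasing in $a$, we have $\Lambda\nabla_{w_j}P=\Lambda_j\nabla\sigma(w_j)$ with $\Lambda_j\ge\Lambda$. As in (4.7),

$$\mu_j=\kappa_j(\Lambda_j+D_{j+1}\mu_{j+1})+O(c\Lambda).$$

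Because $D_{j+1}\ge0$, backward induction gives $\mu_j\ge\Lambda/4$ for all $j$.

Consequently $\mu_j\nabla_uG_j+\Lambda\nabla_{u_j}P$ is a nonnegative combination of at most four keys, each with $\langle p_i,u_j\rangle\le4$. By (4.6) and (4.2), all its coefficients are $O(c\Lambda)$. We reach a contradiction by finding a coefficient $\gtrsim\Lambda$.

*Case 1: some $s_j$ lies in $W$.* Take the first such $j$. Then $D_j=0$, and Lemma 4.2(ii) gives a coefficient at least $c_\varphi\Lambda/8$.

*Case 2: no $s_j$ lies in $W$.* Let $a_j$ be the integer with $\alpha_{a_j}(s_j)=1$. Then $r_j=2a_{j-1}+b_{j,a_{j-1}}(u_j)$. By (4.5), the digit $a_j-2a_{j-1}$ is $0$ or $1$, and it equals $b_{j,a_{j-1}}(u_j)$ whenever that number is $0$ or $1$.

If all digits were $1$, we would have $b_{k,N/2-1}(u_k)>0$, contrary to $\langle p_{N-1},u_k\rangle<1$. Let $j$ be the position of the last digit $0$. Then $a_k+1=(2a_{j-1}+1)2^{k-j}$ and $b_{j,a_{j-1}}(u_j)<1$. Hence $-101\le\langle p_{a_k+1},u_j\rangle<2$. On this range, the term $\pi_{a_k}$ contributes a coefficient $\gtrsim\Lambda$. □

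### 4.3. Descent outside the valley

We now restrict the variables to

$$-k\le t\le3k,\qquad\|X_j\|\le(4R+1)\sqrt k\quad(1\le j\le k). \tag{4.8}$$

Here $\rho_j^2\le4k$ and $q\lesssim k^2$. Let $C$ be the set of the points $x:=(\ell t,X)/\sqrt k$ satisfying (4.8). It is compact and convex, with

$$n\lesssim k^2,\qquad\operatorname{diam}C\lesssim\sqrt{k\log k}. \tag{4.9}$$

At a given point define

$$J:=\{j:t\ge j+1,\ \|z_j\|\le2R\},\qquad A:=\sum_{j\in J}E_j,\qquad q_0:=\sum_{j\notin J}\rho_j^2E_j .$$

Then $q\le q_0+4kA$, and $q_0\lesssim\|\nabla_Xq\|^2$ by (4.4).

Let $V$ be the direction with $t$-component $1$ whose $X_j$-component is $\rho_j'z_j$ if $\|z_j\|\le2R$, and $0$ otherwise. By (4.3), its length in the variables $(\ell t,X)$ is $O(\ell)$. It keeps $z_j$ fixed to first order when $\|z_j\|\le2R$, and it keeps $\rho_j^2E_j=\|X_j\|^2$ fixed otherwise. Hence

$$dq(V)=\sum_{j:\,\|z_j\|\le2R}\big((\rho_j^2)'E_j+\rho_j^2\,\partial_tE_j\big),$$

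where $\partial_tE_j$ is taken at fixed $z$. This last derivative vanishes unless $j<t<j+1$. In that case $j\notin J$, $\rho_j^2\le3$ and $|\partial_tE_j|\lesssim\min\{1,\sqrt{E_j}\}$. So there is an absolute constant $M_1$ such that

$$A-M_1\min\{1,\sqrt{q_0}\}\le dq(V)\le A+M_1(q_0+\sqrt{q_0}). \tag{4.10}$$

Next we compress the large values of $q$. Put $B:=8(M_1+2)$. Let $\Phi(s):=s$ for $s\le Bk$, and continue $\Phi$ by

$$\Phi'(s):=1+\varphi\big(s/(Bk)-1\big)\,(s^{-1/2}-1)\qquad(s\ge Bk).$$

Then $\Phi'(s)\ge s^{-1/2}$ for $s\ge Bk$. For all $s\ge0$,

$$\Phi(s)\le2Bk+2\sqrt s,\qquad\Phi'(s)\sqrt{1+s}\lesssim\sqrt k,\qquad|\Phi''(s)|(1+s)\lesssim1 . \tag{4.11}$$

Define

$$\tilde q:=q+2\delta(3k-t),\qquad U:=\Phi(\tilde q)-\delta(3k-t),\qquad f:=\frac{10}{\delta k}\,U .$$

If $\tilde q\le Bk$, then $U=q+\delta(3k-t)$. Otherwise $U\ge k$. It follows that $f\ge0$ and that, on $\{f<5\}$,

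$$t>5k/2,\qquad\rho_j^2\ge k,\qquad\sum_jE_j<\delta/2. \tag{4.12}$$

In particular these points are consistent. On $\{f<5\}$ we put

$$g:=\frac{10}{\delta k}\big(c_*\sqrt k\,P-U\big),$$

where $c_*>0$ is a small absolute constant chosen in the next proof.

**Proposition 4.6.** (i) *For all keys, $f$ and the first and second derivatives of $f$ and $g$ with respect to $x$ are $O(1)$.*

(ii) *There is $\eta\gtrsim(k\log k)^{-1/2}$ with the following property. If the keys are almost orthogonal and $x\in C$, there is an admissible $v$ such that*

- *$df(v)\le-\eta$, if $f(x)\ge5$;*
- *$df(v)\le-\eta$ and $\frac12|df(v)|\le dg(v)\le2|df(v)|$, if $1\le f(x)<5$;*
- *$dg(v)\ge\eta$, if $f(x)<1$ and $\langle p_{N-1},u_k\rangle<1$.*

*Proof.* (i) By Lemma 4.3(ii) and (4.11), $U$ and its first and second derivatives in $(\ell t,X)$ are $O(k)$, $O(\sqrt k)$ and $O(1)$. This proves the claim for $f$.

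Write $x=(x_0,x_1,\dots,x_k)$, so that $z_j=(\sqrt k/\rho_j)\,x_j$. On $\{f<5\}$ the factor $\sqrt k/\rho_j$ and its first two derivatives in $x_0$ are $O(1)$, $O(k^{-1/2})$ and $O(k^{-1})$. Since $\|x_j\|\lesssim1$ for $j\ge1$, the map $x\mapsto z$ has first and second derivatives $O(1)$. The same is therefore true of $P/\sqrt k$, and hence of $g$.

(ii) We use the directions $\pm V$, $-\nabla_Xq$ and $\nabla_Xg$, scaled to length $1$ in $x$, that is, to length $\sqrt k$ in $(\ell t,X)$. A slope $\gtrsim1/\ell$ of $U$, or of $c_*\sqrt kP-U$, in the latter variables gives the required bound $\eta$.

These moves respect the constraints on $X$. If $\|z_j\|\le2R$, then $\|X_j\|\le4R\sqrt k$ and there is enough room. If $\|z_j\|>2R$, which happens only when $f\ge5$, then $\pm V$ leaves $X_j$ fixed and $-\nabla_Xq$ moves it in the direction $-X_j$. The time changes by at most $\sqrt k$. So $-V$ is allowed if $t\ge0$, and $V$ is allowed if $t\le3k-\sqrt k$. Note also that

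$$dU(V)=\Phi'(\tilde q)\,(dq(V)-2\delta)+\delta. \tag{4.13}$$

*Case 1: $f\ge5$ and $dq(V)\ge2\delta$.* Since $dq(V)=0$ for $t\le0$, we have $t>0$. By (4.13), $dU(-V)\le-\delta$, and we use $-V$.

*Case 2: $f\ge5$, $dq(V)<2\delta$ and $\tilde q>Bk$.* By (4.10), $A\le M_1+1$. Thus $\tilde q\le q_0+4kA+8\delta k\le q_0+Bk/2$, and $q_0\ge\tilde q/2$. Hence

$$\|\nabla_XU\|\ge\tilde q^{-1/2}\|\nabla_Xq\|\gtrsim1,$$

and we use $-\nabla_Xq$.

*Case 3: $f\ge5$, $dq(V)<2\delta$ and $\tilde q\le Bk$.* Here $\nabla_XU=\nabla_Xq$. If its norm exceeds a small absolute constant $c$, we use $-\nabla_Xq$. Otherwise $q_0\lesssim c^2$. For small $c$, (4.10) gives $A\le3\delta$, and the point is consistent. Lemma 4.4 now yields $q\lesssim c^2$. For small $c$ it follows that $q\le1$ and, by (4.10), that $dq(V)\le\delta/2$. So $dU(V)\le-\delta/2$. Moreover $\delta(3k-t)=U-q\ge\delta k/2-1$, so $V$ is allowed.

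*Case 4: $1\le f<5$.* Then $q\ge\delta k/20$ or $3k-t\ge k/20$.

In the first situation, Lemma 4.4 gives $\|\nabla_Xq\|\gtrsim\sqrt k$, while $\|\nabla_XP\|\lesssim1$ by (4.12). We choose $c_*$ so small that $c_*\sqrt k\|\nabla_XP\|\le\frac12\|\nabla_Xq\|$, and use $-\nabla_Xq$.

In the second situation we use $V$. By (4.12), $dq(V)=\sum_jE_j<\delta/2$, so $dU(V)\le-\delta/2$. Furthermore $dP(V)=0$, so $dg(V)=-df(V)$.

*Case 5: $f<1$.* Lemma 4.5 with $\Lambda=c_*\sqrt k$, together with $\rho_j\le2\sqrt k$, gives $\|\nabla_X(c_*\sqrt kP-U)\|\gtrsim1$. We use $\nabla_Xg$. □

### 4.4. The lower bound

For $x\in C$, let $I(x)$ be the largest $i$ such that $\langle p_i,u_j\rangle\ge1$ for some $j$ with $\|z_j\|\le2R$. Put $I(x):=0$ if there is no such $i$. The next lemma shows that an evaluation reveals at most one key beyond $I(x)$.

**Lemma 4.7.** *Suppose that two sequences of keys agree at all indices up to $i+1$, and that $I(x)\le i$ for both. Then the two functions $f$ agree near $x$. If $f(x)<5$, so do the two functions $g$.*

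*Proof.* If $\|z_j\|>2R$, then $E_j$ involves no key near $x$. Otherwise all terms $b_{j,a}(u_j)$ belonging to keys of index greater than $i$ vanish near $x$. This proves the claim for $f$.

Let $f(x)<5$ and put $i_j:=\lfloor i/2^{k-j}\rfloor$. We show by induction that $s_j\le i_j+0.01$. This holds for $j=0$. If it holds for $j-1$, then $\alpha_a(s_{j-1})=0$ for $a>i_{j-1}$. For $a\le i_{j-1}$ we have $2a+b_{j,a}(u_j)\le i_j$. Indeed, either $2a+1\le i_j$, or $2a=i_j$ and the key of $b_{j,a}$ has index greater than $i$. So $r_j\le i_j$, and (4.5) completes the induction.

Thus $s_k\le i+0.01$. Near $x$, the function $P$ therefore contains only terms $\pi_a$ with $a\le i$. □

We can now prove the main result.

**Theorem 4.8.** *Let $K$ be cyclic and satisfy (H1)–(H3). There are $L,c,\varepsilon_0>0$ such that, for every $\varepsilon\in(0,\varepsilon_0)$, some compact convex set $C\subset\mathbb R^n$ with $n\le\varepsilon^{-4}$ and $\operatorname{diam}C\le1/\varepsilon$ satisfies*

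$$Q_K(C,L,\varepsilon)\ge\exp\Big(\frac{c\,\varepsilon^{-2}}{\log(1/\varepsilon)}\Big).$$

*Proof.* Extend a closed descent curve periodically and mollify it. Since $\xi$ is continuous, and convex in its second argument, we obtain a smooth periodic curve $\gamma$ and a number $\beta\in(0,1]$ such that

$$\xi(\gamma(s)+re,\gamma'(s))\le-\beta\qquad(s\in\mathbb R,\ 0\le r\le\beta). \tag{4.14}$$

Let $F_0:=\varphi(4-f)\,\gamma(g)$, extended by zero to $\{f\ge5\}$. By (2.2), there is $M_0\ge1$, independent of $k$ and of the keys, such that the directions of Proposition 4.6(ii) satisfy

$$\xi(y,dF_0(v))\le M_0|df(v)|\quad\text{for all }y\in\mathbb R^m,\text{ whenever }f\ge1 . \tag{4.15}$$

Define the objective

$$F:=F_0+\frac{M_0^2}{\beta}\,(f-1)_+^2\,e .$$

By Proposition 4.6(i) and the periodicity of $\gamma$, we have $F\in\mathcal F(C,L)$, with $L$ independent of $k$ and of the keys.

Suppose that the keys are almost orthogonal and that $I(x)<N-1$. Let $v$ be given by Proposition 4.6(ii). We estimate $\xi(F,dF(v))$ using (2.1).

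*Case 1: $f<1$.* Here $F=\gamma(g)$, and (4.14) gives $\xi(F,dF(v))\le-\beta\eta$.

*Case 2: $1\le f\le1+\beta/M_0$.* Here $F=\gamma(g)+re$ with $0\le r\le\beta$ and $dr(v)\le0$. So $\xi(F,dF(v))\le-\beta\,dg(v)\le-\beta\eta/2$.

*Case 3: $f>1+\beta/M_0$.* By (4.15), $\xi(F,dF(v))\le M_0|df(v)|-2M_0|df(v)|\le-\eta$.

Hence, for almost orthogonal keys,

$$I(x)<N-1\ \Longrightarrow\ \Delta(x)\ge\beta\eta/2. \tag{4.16}$$

Now choose the keys independently and uniformly from $\{\pm d^{-1/2}\}^d$. Consider a deterministic algorithm which evaluates at $x^1,\dots,x^{N-2}$ and returns $x^{N-1}$. Let $\mathcal E_s$ be the event that $I(x^r)\le r-1$ for all $r<s$. By Lemma 4.7 and induction, on $\mathcal E_s$ the point $x^s$ coincides with a function of $p_1,\dots,p_{s-1}$ alone. The remaining keys are independent of this function. Applying (4.1) to each of them and to each block with $\|z_j\|\le2R$, we get

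$$\Pr(\mathcal E_s\setminus\mathcal E_{s+1})\le kN\exp\big(-d/(8R^2)\big)\le kN\exp(-10k).$$

The sum over $s\le N-1$ is less than $1/8$. So, with probability at least $3/4$, the keys are almost orthogonal and $I(x^{N-1})<N-1$. By (4.16), the algorithm then fails if $\varepsilon<\beta\eta/2$. Averaging over the random choices of a randomized algorithm shows that $Q_K(C,L,\varepsilon)\ge2^k-1$ for such $\varepsilon$.

Finally, take $k:=\lfloor c'\varepsilon^{-2}/\log(1/\varepsilon)\rfloor$. For small $c'$ and $\varepsilon$ we have $k\log k\le2c'\varepsilon^{-2}$. This gives $\varepsilon<\beta\eta/2$ and, by (4.9), the bounds on $n$ and $\operatorname{diam}C$. □

**Corollary 4.9.** *Under (H1)–(H3), the following are equivalent.*

(i) *$K$ is acyclic.*

(ii) *$K$ has a monotone scalarizing functional.*

(iii) *For every $L$, Algorithm 1 stops after $O(\varepsilon^{-2m})$ steps, uniformly in $n$, $C$ and $F\in\mathcal F(C,L)$.*

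(iv) *For every $L$, $Q_K(C,L,\varepsilon)$ is bounded by a polynomial in $n$, $\operatorname{diam}C$ and $1/\varepsilon$.*

*Proof.* Propositions 3.1 and 3.2 give (ii) ⇔ (i) ⇒ (iii). Clearly (iii) ⇒ (iv), and Theorem 4.8 gives (iv) ⇒ (i). □

## 5. Algorithms for two cyclic structures

In this section we show that the exponent in Theorem 4.8 is nearly optimal and that (H2) is needed. Both algorithms let the descent method wind around a cycle many times, and then search a surface spanned by its path.

**Example 5.1.** Write $y=(\bar y,y_3)\in\mathbb R^2\times\mathbb R$ and let $e=(0,0,1)$. Choose a smooth $b:\mathbb R^2\to[-1,2]$ with $\|\nabla b\|\le1$, such that $b=2$ on the circle $\|\bar y\|=12$ and $b=-1$ outside the annulus $8\le\|\bar y\|\le16$. For $i=0,1$ put

$$\omega(y):=\tfrac32\big(b(\bar y)-|y_3|-1\big)_+\frac{(-y_2,y_1)}{\|\bar y\|},$$

$$\xi_i(y,z):=z_3+\langle\omega(y),\bar z\rangle+(1+iy_3^2)\|\bar z\|,\qquad K_i(y):=\{z:\xi_i(y,-z)\le0\},$$

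where $\omega(y):=0$ for $\bar y=0$. Both structures satisfy (H1) and (H3), with $\xi=\xi_i$. Both are cyclic, since the clockwise unit tangent of the circle $\|\bar y\|=12$, $y_3=0$, has $\xi_i=-1/2$.

The structure $K_0$ satisfies (H2), because all its cones contain $\{z:z_3\ge\frac52\|\bar z\|\}$. For $K_1$ we only have $e\in\operatorname{int}K_1(y)$ for every $y$. This is enough for (2.1), Algorithm 1 and (3.2).

Put $u_\pm(y):=y_3\mp b(\bar y)$, and let $\vartheta$ be the polar angle of $\bar y$. For both structures,

$$\begin{aligned}du_+(z)&\le\xi_i(y,z)&&\text{if }u_+(y)\ge-1,\\ du_-(z)&\le\xi_i(y,z)&&\text{if }u_-(y)\le1,\\ z_3+8\,d\vartheta(\bar z)&\le\xi_i(y,z)&&\text{if }8\le\|\bar y\|\le16.\end{aligned} \tag{5.1}$$

The first two inequalities hold because $\omega=0$ there. The third holds because $8\nabla\vartheta$ and $\omega$ point in the same direction and have lengths in $[1/2,1]$ and $[0,3/2]$.

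Below, $F=(\bar F,F_3)\in\mathcal F(C,L)$ and $D:=\operatorname{diam}C$. Implied constants depend only on $L$ and the fixed function $b$.

**Lemma 5.2.** *Let $K$ be $K_0$ or $K_1$.*

(i) *Started at a point with $u_-(F(x))\le0$, Algorithm 1 stops after $O(\varepsilon^{-2})$ steps.*

(ii) *Let $H:C\to\mathbb R^2$ be $\Lambda$-Lipschitz and equal to $\bar F$ on $\{u_+\circ F\le0\}$. With $O((1+\Lambda D)^3\varepsilon^{-2})$ evaluations of $(F,F')$ and $H$, one finds an $\varepsilon$-stationary point or a point with $\|H(x)\|\le2$.*

*Proof.* Let $T:=\lceil4(L+1)/(\tau\varepsilon)\rceil=O(\varepsilon^{-2})$. By (3.2) and (5.1), along the polygonal path of Algorithm 1 the function $u_-\circ F$ decreases at rate at least $\varepsilon/2$ whenever it is at most $1$. It is bounded below by $-L-1$. So, once it is nonpositive, fewer than $T$ further complete steps are possible. This proves (i). In the same way, $u_+\circ F\le0$ from step $T$ on.

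For (ii), run $J+2T$ steps from any point, and assume that the algorithm has not stopped. On the part of the path from $x^T$ to $x^{T+J}$ we then have $u_+\circ F\le0<u_-\circ F$. Hence $b(\bar F)>0$, and $\bar F$ stays in the annulus. By (5.1), the polar angle of $H=\bar F$ decreases along this part by at least $(J\tau\varepsilon/2-2L)/8$. Choose $J=O((1+\Lambda D)\varepsilon^{-2})$ such that this number exceeds $\Lambda D$.

Let $\Sigma$ be the union of the triangles with vertices $x^T,x^s,x^{s+1}$, for $T\le s<T+J$. Suppose that $\|H\|\ge1$ on $\Sigma$. Since $\Sigma$ is star-shaped, the polar angle of $H$ has a continuous branch on it. Along the segment $[x^T,x^{T+J}]$ this branch changes by at most $\Lambda D$, which is a contradiction.

So $\|H\|<1$ somewhere on $\Sigma$, and every $1/\Lambda$-net of $\Sigma$ contains a point with $\|H\|\le2$. There is such a net with $O(J(1+\Lambda D)^2)$ points. □

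**Theorem 5.3.** *For every $L$ there is $M$ such that, for all $n$, all compact convex $C\subset\mathbb R^n$ and all $\varepsilon\in(0,1]$,*

$$Q_{K_0}(C,L,\varepsilon)\le(1+D)^3\exp(M\varepsilon^{-2}),\qquad Q_{K_1}(C,L,\varepsilon)\le M(1+D)^3\varepsilon^{-2}.$$

*Both bounds are achieved by deterministic algorithms.*

*Proof.* For $K_1$, apply Lemma 5.2(ii) with $H=\bar F$. We may assume that it yields a point with $\|\bar F(x)\|\le2$. Restart Algorithm 1 there, and let $y(t)$ be the image of its path. As long as $\|\bar y\|<8$, we have $\omega=0$, and (3.2) gives

$$y_3'\le-\varepsilon/2,\qquad\|\bar y'\|\le-y_3'/(1+y_3^2).$$

So $\bar y$ travels a distance of at most $\pi$ and never reaches the annulus. Since $|y_3|\le L$, the algorithm stops after $O(\varepsilon^{-2})$ steps.

For $K_0$, put $\psi:=\frac12(u_+\circ F)_+^2$. Its gradient is bounded and $L'$-Lipschitz on $C$, with $L'=O(1)$. Let $S(x)$ be the projection of $x-\nabla\psi(x)/L'$ onto $C$. The map $S$ is $2$-Lipschitz and fixes every point of $\{u_+\circ F\le0\}$. The projection inequality gives, for admissible $v$,

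$$\psi(Sx)\le\psi(x)-\tfrac{L'}2\|Sx-x\|^2,\qquad\langle\nabla\psi(x),v\rangle\ge-O(\|Sx-x\|). \tag{5.2}$$

Let $T':=\lceil M'\varepsilon^{-2}\rceil$, with $M'$ a large constant. Apply Lemma 5.2(ii) to $H:=\bar F\circ S^{T'}$, with $\Lambda=2^{T'}L$. Each value of $H$ costs $T'+1$ evaluations. We may assume that we obtain $x$ such that $y:=F(S^{T'}x)$ has $\|\bar y\|\le2$. Then $u_\pm(y)=y_3\pm1$.

*Case 1: $y_3\le1$.* Then $u_-(y)\le0$, and Lemma 5.2(i) applies at $S^{T'}x$.

*Case 2: $y_3>1$.* Since $\psi$ does not increase under $S$, all the points $x,Sx,\dots,S^{T'}x$ have $u_+\circ F\ge1$. By (5.2), one of them, say $w$, satisfies $\|Sw-w\|=O(T'^{-1/2})$. For every $v$ admissible at $w$, (5.1) and (5.2) give

$$\xi_0(F(w),F'(w)v)\ge\frac{\langle\nabla\psi(w),v\rangle}{u_+(F(w))}\ge-O(T'^{-1/2})\ge-\varepsilon,$$

if $M'$ is large enough. So $w$ is $\varepsilon$-stationary.

The total number of evaluations is at most $(1+D)^3\exp(O(\varepsilon^{-2}))$. □

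**Remark 5.4.** For large fixed $L$ and small $\varepsilon$, Theorems 4.8 and 5.3 give positive constants $c,M$ with

$$\frac{c\,\varepsilon^{-2}}{\log(1/\varepsilon)}\le\log\sup_{\operatorname{diam}C\le1/\varepsilon}Q_{K_0}(C,L,\varepsilon)\le M\varepsilon^{-2}.$$

For fixed accuracy and diameter, $Q_{K_0}$ is bounded independently of the dimension. So no lower bound which grows with the dimension alone can hold for all cyclic structures. The structure $K_1$ is cyclic and has polynomial complexity. Hence Corollary 4.9 becomes false if (H2) is weakened to $e\in\bigcap_y\operatorname{int}K(y)$.

## 6. Conclusions

For locally Lipschitz structures of pointed cones with a common solid subcone, approximately stationary points of smooth problems can be found with polynomially many evaluations exactly when a monotone scalarizing functional exists. In that case a simple descent method suffices. Otherwise, for large enough smoothness bounds, every method needs $\exp(c\,\varepsilon^{-2}/\log(1/\varepsilon))$ evaluations on some feasible set of polynomial dimension and diameter, and one structure attains this bound up to the logarithm.

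The lower bound concerns the oracle model and nonconvex objectives, and we have not tried to optimize the exponent $2m$ in the acyclic case. We do not know whether the logarithm can be removed. It would also be of interest to characterize the tractable structures without (H2). As $K_1$ shows, such a characterization must involve more than the existence of a cycle.
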